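# PAC Reinforcement Learning with States Defined by the Function Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Agarwal and Langford bound the sample complexity of reinforcement learning with rich observations by the number of hidden states. They suggest that only states which the function class tells apart should count. We determine how far the count can be lowered. The answer is the *needle number*: the largest number of candidate functions that each predict, at some state, a clearly higher value than the other chosen candidates. We give an algorithm whose sample complexity is linear in this number, for stochastic transitions and arbitrarily many hidden states. For every class of value functions, taken up to monotone links, we prove a lower bound that matches up to a logarithmic change of scale and polynomial factors in the other parameters. We also show that the consensus count behind the original algorithm costs exponentially many episodes once transitions are stochastic.

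## 1 Introduction

A video game has far more states than an agent could visit, even after its pixels have been decoded. Yet the value functions under consideration may treat most of those states alike. Must exploration pay for every state, or only for the distinctions that the value functions make?

Krishnamurthy, Agarwal and Langford [15] consider $M$ hidden states per level, $K$ actions, horizon $H$, deterministic transitions, and $N$ candidates for $Q^\star$. Their algorithm LSVEE finds an $\epsilon$-optimal policy in
$$\tilde O\big(MK^2H^6\epsilon^{-3}\log(N/\delta)\log(1/\delta)\big)\tag{1}$$
episodes. They observe that it effectively merges two states when training at one makes the candidates agree at the other, and they propose an analysis in which the function class defines the states.

Later work replaced $M$ by the Bellman rank and its relatives [6, 13, 14]. These quantities restrict the dynamics, and they can be exponentially large even when all candidates predict the same value at every state. Can the value predictions alone control exploration, whatever the dynamics? If so, which property of the predictions is needed?

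Our contributions are:

1. **Two limits on the proposal.** No algorithm that returns the greedy policy of a candidate, as LSVEE does, can have such a guarantee. With stochastic transitions, no algorithm at all is polynomial in the number of states needed to reach consensus.
2. **An algorithm.** Bound (1) holds, with better exponents and stochastic transitions, when $M$ counts states only up to their value predictions. More generally, the cost is linear in the needle number.
3. **A matching lower bound for every value class.** Up to monotone links, a value class makes realizability sufficient for polynomial learning if and only if its needle number is polynomial.

## 2 The Model

### 2.1 Basic Definitions

We use the model of [15] without determinism. The hidden states form levels $\mathcal S_1,\dots,\mathcal S_H$, which are finite but of any size. An episode starts at $s_1\sim\Gamma_1$. At level $h$, an observation $x_h$ and a reward vector are drawn from $D_{s_h}$. The agent sees $x_h$, chooses one of $K$ actions $a_h$, and receives the corresponding reward $r_h\ge0$. Then $s_{h+1}\sim\Gamma(s_h,a_h)$. We always have $\sum_h r_h\le1$.

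The optimal values are
$$Q^\star_s(x,a)=\mathbb E[r(a)\mid s,x]+\mathbb E_{s'\sim\Gamma(s,a)}V^\star(s'),\qquad V^\star(s)=\mathbb E_{x\sim D_s}\max_aQ^\star_s(x,a),$$
with value zero after level $H$. Let $V^\star=\mathbb EV^\star(s_1)$, and let $V(\pi)$ be the value of a policy $\pi$.

**Assumption 1** (Reactive realizability; Assumptions 1 and 2 of [15]). The learner is given a class $\mathcal F$ of $N$ functions $f(x,a)\in[0,1]$. Some $f^\star\in\mathcal F$ satisfies $f^\star(x,a)=Q^\star_s(x,a)$ whenever $s$ can emit $x$.

A *problem* is a process together with such a class. Write $\pi_f$ for the greedy policy of $f$, and set $f(x)=\max_af(x,a)$ and $f(x_{H+1})=0$. The *prediction* of $f$ at a state is
$$V^f(s)=\mathbb E_{x\sim D_s}f(x).$$
These are the quantities compared by the consensus test of LSVEE. We seek guarantees that depend on the process only through them. Two obstacles shape what is possible.

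**Greedy policies:** The first obstacle rules out a refined analysis of LSVEE itself.

**Proposition 1.** *For every $H\ge2$ there is a family of problems with $K=2$, $N=2^{H-1}$ and deterministic transitions, in which $V^f(s)$ depends only on the level of $s$. Any algorithm that returns a $1/4$-optimal policy of the form $\pi_f$ with probability $2/3$ needs $2^{H-1}/3-1$ episodes. The Bellman rank is at least $2^{H-1}-1$.*

**Consensus:** Say that the predictions have *gap* $\Delta$ if any two of them at the same state are equal or differ by at least $\Delta$. The *consensus number* is the largest $c$ for which there are $g,f_1,\dots,f_c\in\mathcal F$ and states $s_1,\dots,s_c$ of one level with
$$V^{f_i}(s_j)=V^g(s_j)\ \text{ for all } j<i,\qquad V^{f_i}(s_i)\ne V^g(s_i).$$

This number bounds the work of the depth-first search in [15]. Suppose transitions are deterministic and the accuracy parameter is below $\Delta$. Their analysis shows that the survivors of an elimination step then agree exactly with $f^\star$ at that state. The search recurses only where survivors disagree, so it estimates $V^\star$ with at most $c$ recursive calls per level. Stochastic transitions change this completely.

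**Theorem 2.** *For every $\ell\ge1$ there is a family of problems with $K=2$, $H=\ell(\ell+1)+1$, $N\le2^\ell+1$, gap $1/(8\ell+8)$ and consensus number at most $6\ell+9$ with the following property. Finding a $1/2$-optimal policy with probability $2/3$ requires $2^{\ell-4}-1$ episodes. So does estimating $V^\star$ to within $1/4$.*

All lower bounds are proved in Appendix A. They hold even when the state is observed.

### 2.2 Main Definitions

We therefore allow policies outside the class, and count states differently.

**Definition 1** (Needle number). Pairs $(s_1,f_1),\dots,(s_d,f_d)$, with all states in one level, are *$\gamma$-needles* if
$$V^{f_i}(s_i)\ge V^{f_j}(s_i)+\gamma\qquad\text{for all }j\ne i.$$
The needle number $d_\gamma$ is the largest such $d$.

**Example 1** (Few distinct predictions). Let $m_\gamma$ be the least $m$ such that each level splits into at most $m$ cells, with $|V^f(s)-V^f(s')|<\gamma$ for every $f$ and all $s,s'$ in the same cell. The cells need not be known. States in a cell may have different rewards, transitions and optimal actions. Adding the needle inequalities for $(i,j)$ and $(j,i)$ shows that a cell holds at most one needle. Hence $d_\gamma\le m_\gamma\le M$.

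**Example 2** (Pairwise consensus). Say that $s$ *settles* $s'$ if $|V^f(s)-V^g(s)|<\gamma$ implies $|V^f(s')-V^g(s')|<2\gamma$ for all $f,g$. This formalizes the relation described in [15]. Suppose that in each level some $k$ states settle all states. Needles settled by the same $s$ have $\gamma$-separated predictions at $s$, so $d_{2\gamma}\le k(1+1/\gamma)$.

**Example 3** (Consensus number). Fix a level, split $\mathcal F$ by its predictions at a state of disagreement, and recurse. The resulting tree has degree at most $1+1/\Delta$ and depth at most $c$. Needle functions lie in distinct leaves, so $d_\gamma\le(1+1/\Delta)^c$. Our upper bound thus shows that the exponent in Theorem 2 is tight up to a logarithmic factor.

To state a converse, we fix a class of value functions and let everything else vary. For $\mathcal V\subseteq[0,1]^{\mathcal Z}$, define $d_\gamma(\mathcal V)$ as above, using the inequalities $v_i(z_i)\ge v_j(z_i)+\gamma$.

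**Definition 2** (Type). A problem has *type $\mathcal V$* if
$$V^f(s)=\psi_s\big(v_{f,h}(z_s)\big)\qquad\text{for all }h,\ f\in\mathcal F,\ s\in\mathcal S_h,$$
for some $v_{f,h}\in\mathcal V$, points $z_s\in\mathcal Z$, and nondecreasing 1-Lipschitz *links* $\psi_s$.

Links cannot create needles, so such a problem has $d_\gamma\le d_\gamma(\mathcal V)$. Our converse uses only the links $y\mapsto\max(y+c_1,c_2)$, which shift a value and add an outside option.

### 2.3 Connections to Other Models and Techniques

**Hidden states and Bellman rank:** OLIVE [13] handles stochastic transitions with $\tilde O(M^2H^3K\log(N/\delta)/\epsilon^2)$ episodes, and [4] gives an oracle-efficient method for deterministic ones. Bilinear classes [6], Bellman eluder dimension [14] and coverability [21] restrict Bellman errors or occupancies. The decision-estimation coefficient [7] is defined for a class of models. Bellman rank and the needle number are incomparable: Proposition 1 gives one direction, and linear MDPs give the other.

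**State abstraction:** A known partition on which all of $Q^\star$ is constant permits efficient learning [5, 13]. Example 1 requires neither a known partition nor agreement of action values.

**Conditions on the function class alone:** Eluder dimension suffices in deterministic systems [20]. Linear realizability does not suffice in general [17, 18, 19], and linear classes have exponentially many needles. Resets help under further coverage conditions [16]. For policy classes, spanning capacity characterizes learning with a simulator but not online learning [12]. The needle number is a one-sided relative of the star number [8, 11], and the consensus number is a combinatorial eluder dimension [8]. We know of no earlier characterization of the value classes for which realizability suffices online.

**Borrowed techniques:** Theorem 4 embeds the search tree used for the lower bounds of [15]. Theorem 2 hides information behind random termination, as in [17]. Auctioning control of an agent appears in [1]. Our price update is an ascending auction [2] for a quadratically regularized transport problem [3], solved from samples as in [9]. Elimination by average Bellman error comes from [13], and our random test length is a form of Levin's work investment strategy [10].

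## 3 The Result

### 3.1 The Algorithm

The algorithm, Value Elimination by Auction (VEA), takes $\epsilon$, $\delta$ and a state count $W\ge1$. It sets
$$\rho=\frac{\epsilon}{20},\qquad\gamma=\frac\rho H,\qquad\eta=\frac\gamma W,\qquad T=\Big\lceil\frac1{\eta\gamma}\Big\rceil,$$
$$R=\Big\lceil\log_2\frac1\rho\Big\rceil,\qquad J=\Big\lceil\frac{16}\gamma\ln\frac{5RN}\delta\Big\rceil,\qquad L=\ln\frac{10RJ}\delta.$$

Let $\nu$ be the uniform distribution on the current set $G$ of candidates. For $y\in\mathbb R^G$, define the *cutoff* $\beta(y)$ and the *committee* $w(y)$ by
$$\mathbb E_{f\sim\nu}\big(y(f)-\beta(y)\big)_+=\eta,\qquad w(y)=\big(y-\beta(y)\big)_+/\eta.$$
The cutoff is unique, and $w(y)$ is a density with respect to $\nu$. Write $\Phi(x)=(f(x))_{f\in G}$ and $\Phi(s)=(V^f(s))_{f\in G}$.

**Algorithm 1: VEA**

1. From $\lceil\rho^{-2}\ln(10N/\delta)\rceil$ episodes, form estimates $\hat V^f$ of $\mathbb Ef(x_1)$. Set $\mathrm{lo}=0$ and $\mathrm{hi}=1$, and let $\hat\pi$ be arbitrary.
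2. Repeat $R$ times:
   - Set $\tau=(\mathrm{lo}+\mathrm{hi})/2$ and $G=\{f\in\mathcal F:\hat V^f\ge\tau\}$.
   - For at most $J$ iterations, while $G\neq\emptyset$: set $\pi\gets\mathrm{Auction}(G)$ and $G\gets\mathrm{Audit}(G,\pi)$, then estimate $V(\pi)$ from $\lceil L/\rho^2\rceil$ episodes. If the estimate is at least $\tau-14\rho$, *accept* $\pi$ and leave this loop.
   - If a policy was accepted, set $\hat\pi=\pi$ and $\mathrm{lo}=\tau$. Otherwise set $\mathrm{hi}=\tau$.
3. Return $\hat\pi$.

**Algorithm 2: Auction$(G)$**

For $h=1,\dots,H$:

1. Set the prices $\alpha_h^1=0\in\mathbb R^G$.
2. For $t=1,\dots,T$, follow $\pi_1,\dots,\pi_{h-1}$ in a new episode, observe $x_h^t$, and set
$$w_h^t=w\big(\Phi(x_h^t)-\alpha_h^t\big),\qquad\alpha_h^{t+1}=\alpha_h^t+\eta(w_h^t-1).$$
3. Define $\pi_h$ as follows. On seeing $x$, draw $t$ uniformly from $[T]$ and form $w_h=w(\Phi(x)-\alpha_h^t)$. Draw $f_h=f$ with probability $\nu(f)w_h(f)$, and play $\pi_{f_h}(x)$.

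Return $\pi=(\pi_1,\dots,\pi_H)$.

**Algorithm 3: Audit$(G,\pi)$**

1. Draw $h$ uniformly from $[H]$ and $\theta$ uniformly from $[\gamma,1]$.
2. Run $\lceil108KL/(\eta\theta^2)\rceil$ episodes. In each, follow $\pi$ to level $h$, form $w_h$ as $\pi_h$ would, and play a uniformly random $a_h$. For every $f\in G$, record
$$Y(f)=\tfrac\eta3\,w_h(f)\,\mathbf 1[a_h=\pi_f(x_h)]\,\big(f(x_h)-r_h-f(x_{h+1})-\theta\big).$$
3. Return the $f\in G$ whose recorded values sum to at most $L/\theta$.

**Intuition for the committee:** If one function controls a whole episode, its Bellman errors add up to the amount by which it overestimates its return. But those errors may incriminate only that function, as in Proposition 1. We therefore draw a new function at each step from a committee containing an $\Omega(\eta)$ fraction of the candidates. Errors then incriminate many candidates at once.

**Intuition for the prices:** Changing functions is harmless if, on average, the incoming one predicts as much as the outgoing one. The prices make all candidates serve about equally often, so the outgoing function is nearly a uniform draw from $G$. When there are few needles, a uniform draw is unlikely to lie far above the cutoff at *any* hidden state. The cutoff is convex, so computing it from the observation instead of the state can only raise its mean. The algorithm never has to identify or revisit a state.

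### 3.2 The PAC Guarantee

**Theorem 3** (PAC bound). *Let $\epsilon,\delta\in(0,1/2]$ and $\gamma=\epsilon/(20H)$. Suppose that Assumption 1 holds and $W\ge\min\{m_\gamma,\,12d_\gamma/\gamma\}$. With probability at least $1-\delta$, VEA returns an $\epsilon$-optimal policy after*
$$\tilde O\left(\frac{WH^3(H+K)}{\epsilon^3}\log(N/\delta)\log(1/\delta)\right)$$
*episodes, where $\tilde O$ hides logarithms of $H$, $1/\epsilon$ and $\log N$.*

The proof is in Appendices B and C. There are two cases.

1. With $W=m_\gamma$, the bound improves the powers of $K$ and $H$ in (1), removes determinism, and replaces $M$ by a count that can be exponentially smaller.
2. With $W=12d_\gamma/\gamma$, it is $\tilde O(d_\gamma KH^5\epsilon^{-4}\log(N/\delta)\log(1/\delta))$.

When $M$ itself is small, OLIVE has better dependence on $H$ and $\epsilon$.

### 3.3 The Matching Lower Bound

**Theorem 4.** *Let $\mathcal V$ be any class, and let $K\ge2$, $1\le\ell\le H$ and $\epsilon\le1/2$. Suppose that $d_{4\epsilon\ell/H}(\mathcal V)\ge K^{\ell-1}$. Then there is a family of problems of type $\mathcal V$, with deterministic transitions and $N\le K^H$, on which finding an $\epsilon$-optimal policy with probability $2/3$ requires $K^\ell/3-1$ episodes.*

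Thus the product of $K$ and the needle number is necessary. The scale $\epsilon/H$ is also right, up to a factor $O(\ell)$, which is logarithmic in the number of episodes.

**Corollary 5.** *Let $(\mathcal V_p)_{p\ge1}$ be value classes. The problems of type $\mathcal V_p$ can be learned in $\mathrm{poly}(p,K,H,1/\epsilon,\log(N/\delta))$ episodes if and only if $d_\gamma(\mathcal V_p)\le\mathrm{poly}(p,1/\gamma)$ for all $\gamma\in(0,1]$.*

*Proof.* Theorem 3 gives sufficiency. For necessity, take any $\ell$ with $2^{\ell-1}\le d_\gamma(\mathcal V_p)$ and apply Theorem 4 with $K=2$, $H=\ell$ and $\epsilon=\gamma/4$. We obtain $2^\ell\le\mathrm{poly}(p,\ell,1/\gamma)$, which implies $2^\ell\le\mathrm{poly}(p,1/\gamma)$. ∎

## 4 Discussion

States can be defined through the function class, even with stochastic transitions, and the needle number marks the limit of this idea for classes taken up to links. Three questions remain.

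1. What are the best powers of $H$ and $1/\epsilon$? Our bounds do not match in these parameters.
2. Which value classes are learnable when links are not allowed? Theorem 3 still applies, but Theorem 4 uses the links.
3. Can the auction be run with optimization oracles? Like LSVEE, it enumerates $\mathcal F$.

## Appendix A: The Lower Bounds

**Lemma 6.** *Let a process depend on a uniformly random key $k$, and let a reference process be independent of $k$. Suppose that, for every fixed policy, their episodes can be coupled to agree except with probability $q$, averaged over $k$. Then $n$ adaptively chosen episodes can be coupled to agree except with probability $nq$.*

*Proof.* Run the learner on the reference process. Its policies are independent of $k$, so each episode differs from its coupled copy with probability at most $q$. If none differs, the two interactions coincide. ∎

To bound $\mathbb EV(\hat\pi)$, we run the returned policy $\hat\pi$ as episode $n+1$. In all three constructions, the observation is the state together with its level, and $\mathcal F$ consists of the $Q^\star$ functions of the family.

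### A.1 Proof of Proposition 1

Let $\ell=H-1$, $k\in\{0,1\}^\ell$ and $\kappa=2^{-\ell}/\ell$. The state is the word of actions played so far. At level $h\le\ell$, action $k_h$ pays $1/(2\ell)$ with probability $\kappa$. At a leaf $u$ in level $H$, action $\mathbf 1[u=k]$ pays $1/2$. All other rewards are zero.

Every prediction at level $h$ equals $1/2+(H-h)\kappa/(2\ell)$. The greedy policy for key $u$ plays the word $u$ and then action 1. It is at least $1/2$-suboptimal unless $u=k$.

The reference process pays only at the leaves, always for action 0. An episode differs from it with probability at most $\ell\kappa+2^{-\ell}=2^{1-\ell}$. By Lemma 6, the learner names $k$ with probability at most $(2n+1)2^{-\ell}$, which gives the bound.

Finally, for $u,u'\ne k$, the level-$H$ Bellman error of the function for $u'$ under the greedy roll-in for $u$ is $\frac12\mathbf 1[u=u']$. This submatrix has rank $2^\ell-1$. ∎

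### A.2 Proof of Theorem 2

We cover a search tree with small disagreements. Resolving a few of them would give consensus everywhere, but each is backed by another copy of the search problem.

**The labels.** Let $p=2\ell+3$. Choose bits $\zeta(u,k)$, for binary words $u$ of length at most $\ell$ and keys $k\in\{0,1\}^\ell$, such that

$(\ast)$ there is no set of $p$ keys on which $\zeta(u,\cdot)$ is constant for $p$ different words $u$.

Independent fair bits violate $(\ast)$ with probability at most $2^{(\ell+1)p}2^{\ell p}2^{-p(p-1)}=2^{-p}$, so such a choice exists. Write $\zeta_k(u,b)=\zeta(u,k)\oplus b$.

**The construction.** Each level has a state *lose*, a state *win*, and *active* states $(u,b;u',b')$, where $u,u'$ are words and $b,b'$ are bits. The state *win* pays 1 and moves to *lose*, which is absorbing and pays nothing. The start state has $u=u'=\varnothing$ and fair bits $b,b'$.

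At an active state with $|u|=i$ in a level below $H$, action $a$ pays nothing. With $b''$ a fresh fair bit, the transition is as follows.

- With probability $1/(2\ell+2-i)$, the process *restarts* at $(\varnothing,b'';u,b)$.
- Otherwise, if $i<\ell$, it moves to $(ua,b'';u',b')$.
- Otherwise the attempt is *complete*. The process moves to *win* with probability $\mathbf 1[u=k]\,(1+\zeta_k(u',b'))/2$, and to *lose* with the remaining probability.

Write $u\preceq k$ if $u$ is a prefix of $k$. At level $H$, an active state pays
$$V_k=\frac{(\ell+1)\,\mathbf 1[u\preceq k]\,\frac{1+\zeta_k(u',b')}2+\Big(\frac58+\frac{\zeta_k(u,b)}4\Big)+\frac34(\ell-i)}{2\ell+2-i}\in(0,1].\tag{2}$$
The family also contains a reference process, in which complete attempts always lose and every reward is zero. Its $Q^\star$ is the zero function.

**Values.** We claim that (2) is the optimal value at every level. Its average over $b$ is
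$$\frac{(\ell+1)\,\mathbf 1[u\preceq k]\,\frac{1+\zeta_k(u',b')}2+\frac34(\ell+1-i)}{2\ell+2-i}.$$
For $i=0$ this equals $\frac58+\frac14\zeta_k(u',b')$. In the Bellman equation, the restart therefore contributes the middle term of (2). The other branch has probability $(2\ell+1-i)/(2\ell+2-i)$ and contributes the other two terms. This is immediate for $i=\ell$, and for $i<\ell$ it follows from $\max_a\mathbf 1[ua\preceq k]=\mathbf 1[u\preceq k]$. Backward induction proves the claim, and $V^\star=3/4$.

Distinct numerators in (2) differ by at least $1/4$, and all are at least $5/8$. This gives the gap. Moreover, $V_k=V_{k'}$ at an active state exactly when all of the following hold:

(a) $\zeta(u,k)=\zeta(u,k')$;

(b) $\mathbf 1[u\preceq k]=\mathbf 1[u\preceq k']$;

(c) if $u\preceq k$, then $\zeta(u',k)=\zeta(u',k')$.

**Consensus number.** First omit the zero function. Take a sequence as in the definition, with $g$ having key $k$. All its states are active. Give each state the tag $(1,u)$, and also the tag $(2,u')$ if $u\preceq k$.

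If every tag of $s_i$ had appeared earlier, then $f_i$ would satisfy (a)–(c) at $s_i$, a contradiction. So every state brings a new tag, and the first $2p$ states carry at least $p$ different words. The keys of all $f_i$ with $i>2p$ agree with $k$ on the labels of these words. They are also distinct, since for $i<j$ the function $f_j$ agrees with $g$ at $s_i$ while $f_i$ does not. By $(\ast)$, the sequence has length at most $3p-1$.

Now restore the zero function. The state $s_1$ is not *lose*, so only the zero function predicts 0 there. If $g=0$, the sequence has length at most one. Otherwise the zero function can occur only as $f_1$. Hence $c\le3p=6\ell+9$.

**Hardness.** Whatever the actions, an attempt completes with probability
$$\prod_{i=0}^{\ell}\frac{2\ell+1-i}{2\ell+2-i}=\frac12.$$
An attempt lasts at most $\ell+1$ steps, so an episode is active at level $H$ with probability at most $2^{-\ell}$. An episode completes at most one attempt, and under a fixed policy its word equals $k$ with probability at most $2^{-\ell}$.

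Lemma 6 therefore applies with $q=2^{1-\ell}$, and $\mathbb EV(\hat\pi)\le(n+1)2^{1-\ell}$. A successful learner has $\mathbb EV(\hat\pi)\ge\frac23\cdot\frac14$. A successful estimator distinguishes $V^\star=3/4$ from $V^\star=0$, which requires $n2^{1-\ell}\ge1/3$. Both bounds follow. ∎

### A.3 Proof of Theorem 4

Use $B=\lfloor H/\ell\rfloor$ blocks of $\ell$ levels. Each remaining level has a single state with no reward. Let $\gamma'=2\epsilon/B\le4\epsilon\ell/H$. Within block $j$, the state is the word $u$ played in that block. The block's last action pays $\gamma'$ if the finished word equals a key $k_j\in[K]^\ell$. Then $V^\star=2\epsilon$, and the function $f$ for keys $(k_1,\dots,k_B)$ predicts
$$V^f(u)=(B-j)\gamma'+\gamma'\,\mathbf 1[u\preceq k_j].$$

A level has at most $K^{\ell-1}$ words, so we can assign them distinct $\gamma'$-needles $(z_u,v_u)$ of $\mathcal V$. Let $v_{f,h}$ be the needle function assigned to the prefix of $k_j$ at level $h$, and put
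$$\psi_u(y)=(B-j)\gamma'+\big(y-v_u(z_u)+\gamma'\big)_+.$$
The needle inequalities give $\psi_u(v_{f,h}(z_u))=V^f(u)$. The remaining levels use the zero link. So the problem has type $\mathcal V$.

Draw the keys independently and uniformly. Fix all but $k_j$, and apply Lemma 6 to the reference process in which block $j$ never pays. The returned policy collects that block's reward with probability at most $(n+1)K^{-\ell}$. Hence $\mathbb EV(\hat\pi)\le2\epsilon(n+1)K^{-\ell}$, whereas success requires $\mathbb EV(\hat\pi)\ge2\epsilon/3$. ∎

## Appendix B: The Full Analysis

Inner products and norms on $\mathbb R^G$ are taken with respect to $\nu$, and $\|\cdot\|$ is the $L_2$ norm. Let $\operatorname{osc}(y)=\max y-\min y$. A pointwise maximum of vectors with oscillation at most 1 again has oscillation at most 1.

**Lemma 7** (Cutoffs and prices).

1. *The map $\beta$ is convex, and 1-Lipschitz in the sup norm.*
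2. *We have $\langle w(y),y\rangle=\beta(y)+\eta\|w(y)\|^2$.*
3. *If $\operatorname{osc}(y)\le2$, then $\eta w(y)\le3$.*
4. *Every $\alpha_h^t$ has mean zero and oscillation at most 1.*

*Proof.* The epigraph of $\beta$ is the convex set $\{(y,b):\mathbb E_\nu(y-b)_+\le\eta\}$. The map is also monotone and commutes with adding constants, so it is 1-Lipschitz. Part 2 follows by averaging $w(y-\beta)=\eta w^2$. For part 3, $\eta w$ has mean $\eta\le1$ and oscillation at most 2. Part 4 follows by induction, because $w_h^t$ has mean 1 and
$$\alpha_h^t+\eta w_h^t=\max\big\{\alpha_h^t,\ \Phi(x_h^t)-\beta(\Phi(x_h^t)-\alpha_h^t)\big\}.\qquad∎$$

The next lemma is the only place where the state count enters.

**Lemma 8** (Few candidates stand out). *Fix a level $h$ and a vector $\alpha$ with mean zero and $\operatorname{osc}(\alpha)\le1$. There is $g\in\mathbb R^G$ with $\operatorname{osc}(g)\le1$ and $\mathbb E_\nu g\le4\gamma$ such that*
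$$V^f(s)\le g(f)+\beta(\Phi(s)-\alpha)\qquad\text{for all }f\in G,\ s\in\mathcal S_h.$$

*Proof.* Write $\beta_s=\beta(\Phi(s)-\alpha)$ and $e_s=(\Phi(s)-\alpha-\beta_s)_+$. Then $\mathbb E_\nu e_s=\eta$ and $e_s\le3$. Let $e=\max_se_s$ and
$$g=\alpha+e=\max\big\{\alpha,\ \max_s(\Phi(s)-\beta_s)\big\}.$$
The required inequality and the oscillation bound are immediate. It remains to show that $\mathbb E_\nu e\le4\gamma$.

*Case $W\ge m_\gamma$.* If $s$ and $s'$ share a cell, then $e_s\le e_{s'}+2\gamma$ by Lemma 7. Summing over one representative of each cell gives $\mathbb E_\nu e\le2\gamma+m_\gamma\eta\le3\gamma$.

*Case $W\ge12d_\gamma/\gamma$.* Fix $\lambda\in[3\gamma,3]$. For each $f$ with $e(f)>\lambda$, choose a state $s_f$ with $e_{s_f}(f)>\lambda$. Split these functions into at most $\lceil3/\lambda\rceil\le6/\lambda$ groups, within which prices differ by at most $\lambda/3$.

Within a group, draw an arc $f\to f'$ if $e_{s_f}(f')>\lambda/3$. Every vertex has a loop. By Markov's inequality, every out-neighborhood has mass at most $q=3\eta/\lambda$. If the arc $f\to f'$ is absent, then
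$$V^f(s_f)-V^{f'}(s_f)>\lambda-\lambda/3+\alpha(f)-\alpha(f')\ge\lambda/3\ge\gamma.$$
So a set with no arcs between distinct members yields $\gamma$-needles, and has size at most $d_\gamma$.

In any nonempty induced subgraph, the $\nu$-averages of in-neighborhood mass and out-neighborhood mass are equal. Some vertex therefore has in-neighborhood mass at most $q$. Select it, delete it and all its neighbors, and repeat. Each step deletes mass at most $2q$, and there are at most $d_\gamma$ steps. Each group thus has mass at most $2qd_\gamma$, and
$$\nu(e>\lambda)\le36d_\gamma\eta/\lambda^2.$$
Integrating over $\lambda$ gives $\mathbb E_\nu e\le3\gamma+12d_\gamma\eta/\gamma\le4\gamma$. ∎

Now fix the output of Auction, and let $\mathbb E_\pi$ denote expectation over a fresh episode of $\pi$. Define
$$Z_f(s,x)=\mathbb E\big[f(x_h)-r_h-f(x_{h+1})\mid s_h=s,\ x_h=x,\ a_h=\pi_f(x)\big].$$
Then $Z_f\le1$, and $Z_{f^\star}=0$ by Assumption 1. The *usage* of $f$, its weighted Bellman error, and the truncated error are
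$$\bar w_h(f)=\mathbb E_\pi w_h(f),\qquad\mathcal E_h(f)=\mathbb E_\pi[w_h(f)Z_f(s_h,x_h)],\qquad\mathcal E_h^\circ=\mathcal E_h\mathbf 1[\bar w_h\le2].$$

**Lemma 9** (Guarantee for Auction). *With $\mathbb E$ taken over the episodes used by Auction,*
$$\mathbb E\sum_{h=1}^H\mathbb E_\nu\mathcal E_h^\circ\ \ge\ \mathbb E_{f\sim\nu}\mathbb Ef(x_1)-\mathbb EV(\pi)-7\rho.$$

*Proof.* Let $f_0\sim\nu$ be independent of the episode, and set $\bar w_0=1$. For every $h\ge0$, the function $f_h$ has density $\bar w_h$. Define the incoming and outgoing predictions
$$I_h=\mathbb E_\pi f_h(x_h),\qquad O_h=\mathbb E_\pi f_{h-1}(x_h).$$
Thus $O_1=\mathbb E_{f\sim\nu}\mathbb Ef(x_1)$ and $O_{H+1}=0$. Since $\mathbb E_\nu\mathcal E_h=I_h-\mathbb E_\pi r_h-O_{h+1}$,
$$\sum_h\mathbb E_\nu\mathcal E_h=O_1-V(\pi)+\sum_h(I_h-O_h).\tag{3}$$
Put $\sigma_h=\frac1T\sum_t\mathbb E\|w_h^t\|^2$ and $\xi_h=\mathbb E\|\bar w_h-1\|_1$, so $\xi_0=0$. Given all earlier training data, $x_h^t$ has the law of $x_h$ in a fresh episode. We use this fact in the next two steps.

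*Usage is balanced.* Let $\mathbb E_t$ condition on the data preceding $x_h^t$. Then $\bar w_h=\frac1T\sum_t\mathbb E_tw_h^t$, and so
$$\bar w_h-1=\frac{\alpha_h^{T+1}}{\eta T}+\frac1T\sum_t\big(\mathbb E_tw_h^t-w_h^t\big).$$
Lemma 7 gives $|\alpha_h^{T+1}|\le1$, and the summands are orthogonal martingale differences. Using $1/T\le\eta\gamma$ and the AM–GM inequality,
$$\xi_h\le\gamma+\sqrt{\eta\gamma\sigma_h}\le\tfrac13\eta\sigma_h+\tfrac74\gamma.\tag{4}$$

*Changing functions loses little.* Given $s_h$, the observation $x_h$ is independent of $f_{h-1}$. Hence $O_h=\mathbb E_\pi V^{f_{h-1}}(s_h)$. Apply Lemma 8 with $\alpha=\alpha_h^t$. Since $\operatorname{osc}(g)\le1$ and $\bar w_{h-1}$ has mean 1,
$$\langle\bar w_{h-1},g\rangle\le4\gamma+\tfrac12\|\bar w_{h-1}-1\|_1.$$
Also $\Phi(s_h)=\mathbb E[\Phi(x_h)\mid s_h]$, so convexity of $\beta$ gives
$$O_h\le4\gamma+\tfrac12\|\bar w_{h-1}-1\|_1+\mathbb E_\pi\beta\big(\Phi(x_h)-\alpha_h^t\big).$$
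Take expectations, average over $t$, and use part 2 of Lemma 7:
$$\mathbb EO_h\le4\gamma+\tfrac12\xi_{h-1}+\mathbb EI_h-\frac1T\sum_t\mathbb E\langle w_h^t,\alpha_h^t\rangle-\eta\sigma_h.$$
Because prices have mean zero, expanding the update yields
$$0\le\|\alpha_h^{T+1}\|^2\le\sum_t\big(2\eta\langle w_h^t,\alpha_h^t\rangle+\eta^2\|w_h^t\|^2\big).$$
Combining the last two displays,
$$\mathbb E(I_h-O_h)\ge\tfrac12\eta\sigma_h-4\gamma-\tfrac12\xi_{h-1}.\tag{5}$$

*Truncation.* Where $\bar w_h>2$, we have $\mathcal E_h\le\bar w_h\le2(\bar w_h-1)$. Therefore $\mathbb E_\nu\mathcal E_h^\circ\ge\mathbb E_\nu\mathcal E_h-\|\bar w_h-1\|_1$. Together with (3) and (5), this gives
$$\mathbb E\sum_h\mathbb E_\nu\mathcal E_h^\circ\ge O_1-\mathbb EV(\pi)+\sum_h\big(\tfrac12\eta\sigma_h-4\gamma-\tfrac32\xi_h\big).$$
By (4), each summand is at least $-7\gamma$. ∎

**Lemma 10** (Guarantee for Audit). *Given $\pi$, Audit removes $f^\star$ with probability at most $e^{-L}$. It removes each $f\in G$ with probability at least*
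$$\frac1{8H}\Big(\sum_h\mathcal E_h^\circ(f)-4\rho\Big).$$

*Proof.* Fix $h$ and $\theta$, and let $n$ be the number of episodes. Write $Y(f)=U(X-\theta)$, where
$$U=\tfrac\eta3w_h(f)\mathbf 1[a_h=\pi_f(x_h)]\in[0,1],\qquad X=f(x_h)-r_h-f(x_{h+1})\in[-2,1].$$

For $f=f^\star$, condition on $(s_h,x_h,w_h,a_h)$. If $U>0$, then $X$ has mean zero and lies in an interval of length 2. Hoeffding's lemma bounds the conditional mean of $e^{\theta Y}$ by $e^{\theta^2U^2/2-\theta^2U}\le1$. Markov's inequality now gives $\mathbb P[\theta\sum Y>L]\le e^{-L}$.

Next suppose that $\mathcal E_h^\circ(f)\ge4\theta$. Then $\bar w_h(f)\le2$, so
$$\mathbb EY=\frac\eta{3K}\big(\mathcal E_h(f)-\theta\bar w_h(f)\big)\ge\frac{2\eta\theta}{3K},\qquad\mathbb EY^2\le9\,\mathbb EU\le\frac{6\eta}K.$$
We have $n\,\mathbb EY\ge72L/\theta$. By Chebyshev's inequality, $\sum Y\le n\,\mathbb EY/2$ has probability at most $54K/(n\eta\theta^2)\le1/2$. So $f$ is removed with probability at least $1/2$.

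Finally, $\mathcal E_h^\circ(f)\le2$, so $\theta\le\mathcal E_h^\circ(f)/4$ has probability at least $\mathcal E_h^\circ(f)/4-\gamma$. Averaging over $h$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

By Hoeffding's inequality, all initial estimates are within $\rho$ except with probability $\delta/5$. Condition on such estimates. Each later estimate of $V(\pi)$ is within $\rho$ except with probability $2e^{-2L}\le e^{-L}$.

**Each iteration makes progress.** Consider an inner iteration with target $\tau$ and nonempty $G$. Every $f\in G$ has $\mathbb Ef(x_1)\ge\tau-\rho$. By Lemmas 9 and 10, the expected fraction of $G$ removed is at least
$$\frac{\tau-12\rho-\mathbb EV(\pi)}{8H}.$$
Let $q=\mathbb P[V(\pi)\ge\tau-13\rho]$. If $q\ge\rho/2$, the iteration accepts with probability at least $\rho/4\ge\gamma/16$. Otherwise $\tau>13\rho$ and $\mathbb EV(\pi)\le\tau-13\rho+\rho/2$, so the expected fraction removed is at least $\gamma/16$.

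In both cases, the conditional expectation of $|G|\cdot\mathbf 1[\text{not yet accepted}]$ shrinks by a factor $1-\gamma/16$. After $J$ iterations, the loop has therefore accepted or emptied $G$, except with probability $Ne^{-J\gamma/16}\le\delta/(5R)$.

**Correctness.** With probability at least $1-3\delta/5$, all estimates are accurate, Audit never removes $f^\star$, and all $R$ loops accept or empty $G$. On this event, an accepted policy has value at least $\tau-15\rho$. A loop that does not accept must have started without $f^\star$, so $\tau>V^\star-\rho$.

The bisection thus maintains $V(\hat\pi)\ge\mathrm{lo}-15\rho$ and $\mathrm{hi}\ge V^\star-\rho$. It ends with $\mathrm{hi}-\mathrm{lo}\le\rho$. Hence $V(\hat\pi)\ge V^\star-17\rho\ge V^\star-\epsilon$.

**Sample complexity.** Draw all $RJ$ potential values of $\theta$ in advance. The variables $\gamma^2/\theta^2$ are independent, lie in $[0,1]$, and have mean $\gamma$. By the multiplicative Chernoff bound, $\sum\theta^{-2}\le2RJ/\gamma$ except with probability $e^{-RJ\gamma/3}\le\delta/5$. The total number of episodes is then
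$$O\Big(RJ\Big(HT+\frac L{\rho^2}+\frac{KL}{\eta\gamma}\Big)\Big)=O\Big(\frac{WH^3(H+KL)}{\epsilon^3}\,R\ln\frac{5RN}\delta\Big),$$
which is the claimed bound. ∎
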